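\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsfonts,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\Alo}{\underline{A}}
\newcommand{\Ahi}{\overline{A}}

\begin{document}
\title{Global Convergence in a Cell Polarity Model on Flat Membranes of Any Dimension $N$, for Feedback Exponents $1<\alpha\le 1+1/N$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{center}\textbf{Abstract}\end{center}
The cap of active ROP1 at the tip of a pollen tube has been modeled by an integro-differential equation in which ROP1 recruits itself with exponent $\alpha>1$ from a finite pool. The rates of this model are estimated by fitting a steady state, which presupposes that solutions come to rest. We prove that they do on the two-dimensional flat membrane when $\alpha\le 3/2$, a range that contains the empirical value $1.2$, and in every dimension $N$ when $\alpha\le 1+1/N$. On a ball of any radius with Dirichlet conditions, every solution with bounded nonnegative data converges to zero or to a single stationary cap. The same holds on $\RR^N$ for compactly supported data. There is no restriction on the rates. Linear depletion may be replaced by any locally Lipschitz function of the total mass that is positive until the pool is exhausted and nonpositive afterwards, and all limit profiles are still steady states. The proof uses no Lyapunov function. It rests on a new comparison principle, valid for every $\alpha>1$, for radially decreasing solutions normalized by their mass. In the stated range of $\alpha$ we also show that, of the two caps allowed by linear depletion, the shorter is unstable and the taller is stable among radially decreasing data.

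\section*{1. Introduction}

A pollen tube elongates only at its tip, and the site of growth is marked by a cap of the active GTPase ROP1 on the plasma membrane. Active ROP1 recruits more ROP1 from the cytosol, is deactivated, and diffuses along the membrane. Altschuler et al.\ (2008) studied such a mechanism in yeast with linear recruitment. For pollen tubes, Xiao et al.\ (2016) made the recruitment cooperative, proportional to a power $\alpha>1$ of the local intensity and to the unused fraction of the pool. They showed that their one-dimensional equation has at most two positive steady states, and they estimated the feedback rates by fitting a steady state to images, with $\alpha=1.2$.

Such a fit assumes that the three processes actually drive the cell to a steady cap. This is not obvious. ROP1 activity oscillates in growing tubes (Hwang et al., 2005), and a related model that includes calcium has oscillatory solutions (Tian et al., 2019). Depletion of the pool is itself a negative feedback, so it might cause oscillations without any second species. The question should also be asked on a surface, since the observed curve is only a section of the membrane.

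The usual tools do not apply. The integral term destroys the pointwise comparison principle, and it is not the derivative of the natural energy. In two or more dimensions the steady states have neither a formula nor a first integral. Bian et al.\ (2017) obtained global existence and convergence for the same nonlinearity with Neumann conditions and no deactivation, where the total mass is monotone in time and the limit is uniform. Bian and Chen (2016) studied global existence on $\RR^N$. Closely related equations, with feedback through $\int u^r$, arise from the Gierer--Meinhardt system (Kavallaris and Suzuki, 2017). Their spikes have been analyzed mainly through a nonlocal eigenvalue problem (Wei, 1999), which Chi et al.\ (2026) recently classified on the line for $r>1$. That theory is local, and it shows that oscillatory instabilities do occur for some exponents. We know of no earlier global convergence theorem for the polarity model in dimension $N\ge2$.

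In this paper we prove such a theorem in every dimension, for $1<\alpha\le1+1/N$, on all balls with Dirichlet conditions and on $\RR^N$ with compactly supported data. We write the solution as its mass times a probability density, which we call its shape. The shape is driven by a single scalar input. Our main observation is that, for radially decreasing shapes, raising this input at any earlier time makes the shape more concentrated. An oscillation of the input therefore confines the shape between two stationary shapes. These in turn confine the input to a strictly smaller range, so no oscillation can persist.

Several of the ideas have precedents. The concentration order comes from symmetrization (Talenti, 1976; V\'azquez, 2005). The proof of our comparison principle uses the fact that diffusion does not create sign changes (Karlin, 1968; Matano, 1982), and it was suggested by the theorem of Kaluza (1928) on reciprocals of log-convex power series. Closing a feedback loop by a small-gain inequality is the method of Angeli and Sontag (2003). The reduction to radial profiles is due to Pol\'a\v{c}ik (2005, 2007).

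Section 2 presents the model and the main theorem. Section 3 develops the comparison principle, and Section 4 uses it to exclude oscillations. Section 5 treats the choice between the two caps and its effect on estimation. Section 6 discusses what remains open. All proofs are in the Appendix.

\section*{2. The Model of Cell Polarity and the Main Result}

Let $R(x,t)$ be the ROP1 intensity on the ball $B_{L_0}\subset\RR^N$, where $L_0\in(0,\infty]$ and $B_\infty=\RR^N$. The model is
\begin{equation}\label{eq:R}
\frac{\partial R}{\partial t}=k_{pf}R^\alpha\Big(1-\frac{\int R\,dx}{R_{tot}}\Big)-k_{nf}R+D\Delta R,\qquad R=0\ \text{on }\partial B_{L_0},
\end{equation}
with positive constants $k_{pf},k_{nf},D,R_{tot}$. For $N=1$ this is equation (1) of Xiao et al.\ (2016). Put $\mu=\sqrt{k_{nf}/D}$, $L=\mu L_0$, $\Omega=B_L$ and $u(x,t)=R(x/\mu,t/k_{nf})$. Then
\begin{equation}\label{eq:u}
u_t=\Delta u-u+\Phi(M)u^\alpha,\qquad M(t)=\int_\Omega u\,dx,\qquad u=0\ \text{on }\partial\Omega,
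\end{equation}
where
\begin{equation}\label{eq:linear}
\Phi(M)=\frac{k_{pf}}{k_{nf}}\Big(1-\frac{M}{M_{tot}}\Big),\qquad M_{tot}=\mu^NR_{tot}.
\end{equation}
We allow any feedback law, monotone or not, that satisfies
\begin{itemize}
\item[(H)] $\Phi$ is locally Lipschitz on $[0,\infty)$, positive on $[0,M_{tot})$ and nonpositive on $[M_{tot},\infty)$, for some $M_{tot}\in(0,\infty)$.
\end{itemize}
We work in $X=L^1(\Omega)\cap L^\infty(\Omega)$. A function is called \emph{radially decreasing} if it is a nonincreasing function of $r=|x|$. Let $\sigma_0$ be the positive radial solution of $\Delta\sigma_0-\sigma_0+\sigma_0^\alpha=0$ that vanishes on $\partial\Omega$, or at infinity. The function $\lambda\sigma_0$ is a positive steady state of \eqref{eq:u} exactly when $\lambda$ lies in
\[
\cZ=\{\lambda>0:\ \lambda^{\alpha-1}\Phi(\lambda\|\sigma_0\|_1)=1\}.
\]

\begin{theorem}\label{thm:main}
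Let $N\ge1$, $1<\alpha\le1+1/N$ and $L\in(0,\infty]$, and assume (H). Let $u_0\in X$ be nonnegative. If $L=\infty$, assume that $u_0$ is compactly supported or radially decreasing. Then the solution of \eqref{eq:u} with data $u_0$ is global and bounded, and one of the following holds as $t\to\infty$.
\begin{enumerate}
\item $u(t)\to0$ in $X$.
\item There is a point $\xi$, equal to $0$ if $L<\infty$, such that the distance in $X$ from $u(t)$ to $\{\lambda\sigma_0(\cdot-\xi):\lambda\in\cZ\}$ tends to $0$. If $\cZ$ contains no interval, then $u(t)\to\lambda\sigma_0(\cdot-\xi)$ for one $\lambda\in\cZ$.
\end{enumerate}
\end{theorem}

For the law \eqref{eq:linear}, the set $\cZ$ is determined by the discriminant of Xiao et al.\ (2016), which in dimension $N$ reads
\[
\Lambda=\frac{k_{nf}}{k_{pf}}-\frac1\alpha\Big(\frac{\alpha-1}{\alpha}\,\frac{\mu^NR_{tot}}{\|\sigma_0\|_1}\Big)^{\alpha-1}.
\]

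\begin{corollary}\label{cor}
Let $\alpha$ and the initial data be as in Theorem \ref{thm:main}. If $\Lambda>0$, the solution of \eqref{eq:R} tends to $0$. If $\Lambda\le0$, then $\cZ=\{\lambda_-,\lambda_+\}$ with $\lambda_-\le\lambda_+$, where equality holds only for $\Lambda=0$, and the solution tends to $0$ or to one of the caps $\lambda_\pm\sigma_0(\mu(x-\xi))$.
\end{corollary}

\begin{remark}
The data may have any number of peaks and need no symmetry. On a disc with $1<\alpha\le3/2$, no choice of rates, of radius, or of a law satisfying (H) produces a sustained oscillation or several lasting caps.
\end{remark}

\section*{3. Comparison of Shapes}

Write a positive solution as $u=M\rho$ with $\int\rho=1$. For a density $f$ put
\[
n(f)=\int_\Omega f^\alpha,\qquad J(f)=-\int_{\partial\Omega}\partial_rf ,
\]
with $J=0$ if $L=\infty$. Equation \eqref{eq:u} splits into
\begin{align}
\rho_t&=\Delta\rho+A\rho^\alpha-\big(A\,n(\rho)-J(\rho)\big)\rho,\label{eq:shape}\\
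\dot M&=M\big(A\,n(\rho)-J(\rho)-1\big),\label{eq:mass}\\
A&=\Phi(M)M^{\alpha-1}.\label{eq:A}
\end{align}
We first study the \emph{shape equation} \eqref{eq:shape} with a prescribed bounded measurable \emph{input} $A(t)\ge0$. Its solution with data $f$ is $S^A_tf=v(t)/\int v(t)$, where
\begin{equation}\label{eq:v}
v_t=\Delta v+A(t)\,\frac{v^\alpha}{(\int v)^{\alpha-1}},\qquad v=0\ \text{on }\partial\Omega,\qquad v(0)=f .
\end{equation}

\subsection*{3.1 The comparison principle}

Let $\cP$ be the set of bounded radially decreasing probability densities on $\Omega$. We use the concentration order and the stronger likelihood ratio order on $\cP$:
\begin{align*}
f\prec g\quad&\text{if}\quad \int_{B_r}f\le\int_{B_r}g\ \text{ for all } r<L,\\
f\lhd g\quad&\text{if}\quad g/f \text{ is radially decreasing on }\{f+g>0\}.
\end{align*}

\begin{theorem}\label{thm:comp}
Let $N\ge1$, $\alpha>1$ and $L\in(0,\infty]$. The shape equation preserves $\cP$. If $f,g\in\cP$, $f\lhd g$, and the inputs satisfy $0\le A_0(t)\le A_1(t)$, then
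\[
S_t^{A_0}f\prec S_t^{A_1}g
\]
for as long as both solutions exist in $X$.
\end{theorem}

The two quantities that enter \eqref{eq:mass} are monotone in the concentration order:
\begin{equation}\label{eq:nJ}
f\prec g,\ f\ne g\quad\Longrightarrow\quad n(f)<n(g),\qquad J(f)\ge J(g).
\end{equation}
Indeed, strict convexity gives $n(g)-n(f)>\alpha\int f^{\alpha-1}(g-f)\ge0$. The inequality for $J$ concerns $C^1$ densities that vanish on $\partial\Omega$, and follows by comparing their masses in thin boundary layers.

\subsection*{3.2 Stationary shapes}

Put
\[
\kappa=N(\alpha-1)/2 ,
\]
so that Theorem \ref{thm:main} assumes $\kappa\le1/2$. If $L<\infty$, let $E$ be the first Dirichlet eigenvalue of $-\Delta$ and $\rho_0\in\cP$ its eigenfunction, which is stationary for the input $0$. If $L=\infty$, put $E=0$. For $b>-E$, let $W_b$ be the positive radial solution of
\begin{equation}\label{eq:W}
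\Delta W-bW+W^\alpha=0
\end{equation}
that vanishes on $\partial\Omega$, or at infinity. Thus $\sigma_0=W_1$.

\begin{lemma}\label{lem:branch}
Let $0<\kappa<1$. The map $b\mapsto A=\|W_b\|_1^{\alpha-1}$ is an increasing $C^1$ diffeomorphism of $(-E,\infty)$ onto $(0,\infty)$. Its inverse $b(A)$ satisfies
\begin{equation}\label{eq:slope}
A\,b'(A)\le\max\Big\{\frac{b}{1-\kappa},\ W_b(0)^{\alpha-1}\Big\}.
\end{equation}
For a constant input $A>0$, the only stationary shape in $\cP$ is $\rho_A=W_{b(A)}/\|W_{b(A)}\|_1$.
\end{lemma}

We write $n_A=n(\rho_A)$ and $J_A=J(\rho_A)$, so that $b(A)=An_A-J_A$.

We now return to \eqref{eq:u}. A nonempty compact set $\cC\subset X$ is \emph{admissible} if its elements are nonnegative and radially decreasing, have mass in $(0,M_{tot})$, and are the values at $t=0$ of solutions of \eqref{eq:u} on $(-\infty,0]$ that stay in $\cC$. Through \eqref{eq:mass} and \eqref{eq:A} we regard $\dot M$ and $A$ as functions on $\cC$. We put $\Alo=\min_\cC A>0$ and $\Ahi=\max_\cC A$.

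\begin{proposition}\label{prop:sandwich}
Let $0<\kappa<1$, assume (H), and let $\cC$ be admissible. The shape $\rho$ of every element of $\cC$ satisfies
\[
\rho_{\Alo}\prec\rho\prec\rho_{\Ahi}.
\]
Moreover $\rho_{A_1}\prec\rho_{A_2}$ whenever $0<A_1\le A_2$, and also for $A_1=0$ if $L<\infty$.
\end{proposition}

\section*{4. Convergence Analysis}

Suppose that the input oscillates. At its largest value the mass has to stop growing at some moment, and this is easiest if the shape is as wide as Proposition \ref{prop:sandwich} allows. At its smallest value the mass has to stop falling, and this is easiest if the shape is as narrow as allowed. The next lemma compares these two extremes. It is the only place where $\alpha\le1+1/N$ is used.

\begin{lemma}\label{lem:gain}
Let $0<\kappa\le1/2$ and $L\in(0,\infty]$. For $0<A_1<A_2$,
\begin{equation}\label{eq:gain}
A_1n_{A_2}-J_{A_2}\le A_2n_{A_1}-J_{A_1}.
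\end{equation}
\end{lemma}

\begin{remark}\label{rem:limit}
On $\RR^N$, scaling shows that $n_A$ is proportional to $A^{\kappa/(1-\kappa)}$ for $\kappa<1$, so \eqref{eq:gain} holds exactly when $\kappa\le1/2$. A ball has no scaling symmetry, and the point of the lemma is that no exponent is lost at any radius.
\end{remark}

\begin{proposition}\label{prop:rigid}
Let $0<\kappa\le1/2$, assume (H), and let $\cC$ be admissible. Suppose that $\cC$ contains a state with $A=\Ahi$ and $\dot M\le0$, and a state with $A=\Alo$ and $\dot M\ge0$. Then $\cC\subset\{\lambda\sigma_0:\lambda\in\cZ\}$.
\end{proposition}

Theorem \ref{thm:main} follows by taking for $\cC$ the set of limit profiles of a solution. An oscillating mass crosses each intermediate level in both directions, and $A$ depends on the mass alone. The two states required by Proposition \ref{prop:rigid} therefore exist whatever the form of $\Phi$.

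\section*{5. Selection of the Cap and Parameter Estimation}

When $\Lambda<0$, Xiao et al.\ (2016) keep whichever of the two caps fits the data better. The dynamics distinguishes between them.

\begin{proposition}\label{prop:select}
Let $1<\alpha\le1+1/N$, let $\Phi$ be given by \eqref{eq:linear}, and let $\Lambda<0$.
\begin{enumerate}
\item The cap $\lambda_+\sigma_0$ is asymptotically stable in $X$ among nonnegative radially decreasing data.
\item For $0<\lambda<\lambda_-$, the solution with data $\lambda\sigma_0$ tends to $0$. Hence $\lambda_-\sigma_0$ is unstable.
\end{enumerate}
\end{proposition}

The regression function $\lambda\sigma_0(\mu x)$ is the taller cap exactly when
\begin{equation}\label{eq:constraint}
\frac{\alpha-1}{\alpha}<\frac{\lambda\|\sigma_0\|_1}{\mu^NR_{tot}}<1 .
\end{equation}
The middle term is the fraction of the pool that is on the membrane. For $N=1$, the upper bound is the constraint used by Xiao et al.\ (2016). The lower bound removes the unstable branch, and with it the map from $(\mu,\lambda)$ to $(k_{nf},k_{pf})$ is one-to-one for given $D$, $\alpha$, $R_{tot}$ and $L_0$.

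Their data pass this test. They report $\hat\mu=0.9708$ and $\hat\lambda=0.6477$ for $\alpha=1.2$ and $R_{tot}=30$. On the line $\sigma_0(x)=1.1^5\,\mathrm{sech}^{10}(x/10)$ and $\|\sigma_0\|_1\approx13.09$. The fitted fraction is about $0.29$, while the lower bound in \eqref{eq:constraint} is $1/6$.

\section*{6. Discussion}

For $1<\alpha\le3/2$, recruitment, deactivation and diffusion bring a flat two-dimensional membrane to rest from any bounded stimulus of compact support, and leave at most one cap. Within this setting, observed oscillations must come from something other than an instantaneous response to the total amount of active ROP1, such as a delay or a second species.

Three questions remain open here. First, solutions stay bounded for all $\alpha<1+2/N$, and the results of Section 3 hold in that range, but Lemma \ref{lem:gain} does not extend (Remark \ref{rem:limit}). We have neither proved nor disproved convergence for $1+1/N<\alpha<1+2/N$. Second, the membrane is flat. A curved tip would need its own symmetry theorem and its own version of Lemma \ref{lem:gain}. Third, Proposition \ref{prop:select} gives stability only among radially decreasing data, and we give no rate of convergence.

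\appendix
\section{Appendix: Proofs}

Throughout, $\epsilon=\alpha-1$ and $e^{t\Delta}$ is the heat semigroup on $\Omega$, with Dirichlet conditions if $L<\infty$. Besides standard elliptic and parabolic theory, we use two published results.
\begin{itemize}
\item[(Q1)] Let $0<\kappa<1$. For each $b>-E$, the solution $W_b$ of \eqref{eq:W} exists, is unique, and is strictly decreasing in $r$. If $L=\infty$, it decays exponentially and $W_b'/W_b$ is bounded. If $L<\infty$, there is no positive solution for $b\le-E$, and the Dirichlet operator $\cL=\Delta-b+\alpha W_b^{\epsilon}$ is invertible. It has exactly one positive eigenvalue, since $W_b$ is the least action solution. See Kwong (1989) and, for the ball, the results collected in Noris et al.\ (2014, Sections 1 and 5).
\item[(Q2)] Let $u$ be a positive bounded global solution of $u_t=\Delta u-u+a(t)u^\alpha$, with $a$ bounded and Lipschitz. Assume Dirichlet conditions if $L<\infty$, and $u\to0$ as $|x|\to\infty$ uniformly in $t$ if $L=\infty$. If its limit profiles as $t\to\infty$ are positive, they are all radially decreasing about one point $\xi$, and $\xi=0$ if $L<\infty$. See Pol\'a\v{c}ik (2005) for $\RR^N$ and Pol\'a\v{c}ik (2007) for the ball.
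\end{itemize}

\subsection{Proof of Theorem \ref{thm:comp}}

\paragraph{Step 1: A class of test functions.}
Let $\cK$ be the set of bounded radial functions $\varphi$ whose positive part is radially decreasing. It has two properties.
\begin{itemize}
\item[(K1)] $\cK$ is preserved by multiplication by a bounded positive radially decreasing function, by subtraction of a nonnegative constant, and by $e^{h\Delta}$.
\item[(K2)] Let $\varphi\in\cK$, and let $w\ge0$ be radial and integrable with $\int\varphi w=0$. If $\eta$ is bounded and radially decreasing on $\{w>0\}$, then $\int\varphi w\eta\ge0$.
\end{itemize}
For (K2), note that $\varphi>0$ inside some centered ball and $\varphi\le0$ outside it. Hence $\varphi(\eta-c)\ge0$ on $\{w>0\}$ for a suitable constant $c$.

In (K1) only the last claim needs proof. The class is closed under bounded pointwise limits, so we may assume that $\varphi$ is continuous with compact support in $\Omega$. Let $\psi(r,t)=e^{t\Delta}\varphi$. If $\psi(\cdot,h)\notin\cK$, there are $r_1<r_2$ and $c>0$ with $\psi(r_1,h)<c<\psi(r_2,h)$. By the maximum principle, the component of $\{\psi>c\}$ in $[0,L)\times[0,h]$ that contains $(r_2,h)$ reaches $t=0$. It therefore contains a path from $(r_2,h)$ to some $(r_3,0)$, and $\varphi>c$ on $[0,r_3]$ because $\varphi\in\cK$. The component of $\{\psi<c\}$ that contains $(r_1,h)$ cannot cross this path. It is thus bounded and meets neither $t=0$ nor $r=L$. This contradicts the minimum principle in $\Omega\times(0,h]$.

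\paragraph{Step 2: Discretization.}
Fix $t$ and an integer $k$, and put $h=t/k$. For $\theta\in[0,1]$ let
\[
a_j=\int_{jh}^{(j+1)h}\big((1-\theta)A_0+\theta A_1\big)\,ds,\qquad F_j(y)=y+a_jy^\alpha ,
\]
\[
p_0=(1-\theta)f+\theta g,\qquad p_{j+1}=\frac{e^{h\Delta}F_j(p_j)}{z_j},\qquad z_j=\int e^{h\Delta}F_j(p_j).
\]
By (K1), every $p_j$ lies in $\cP$. The map $\mathcal N(v)=v^\alpha/(\int v)^\epsilon$ is homogeneous of degree one, so $p_j=v_j/\int v_j$, where $v_0=p_0$ and $v_{j+1}=e^{h\Delta}(v_j+a_j\mathcal N(v_j))$.

This is an Euler scheme for Duhamel's formula for \eqref{eq:v}. Take $\theta=0$ or $1$, and let $v$ be the exact solution. The function $e^{\tau\Delta}\mathcal N(v(s))$ is bounded in $X$ and continuous for $\tau,s>0$, so the quadrature error tends to $0$ uniformly as $k\to\infty$. Since $\mathcal N$ is Lipschitz in $X$ near the range of $v$, the discrete Gronwall inequality gives $v_k\to v(t)$. Thus $p_k\to S_t^{A_0}f$ for $\theta=0$ and $p_k\to S_t^{A_1}g$ for $\theta=1$. In particular $\cP$ is preserved. It remains to show that $\int_{B_r}p_k$ is nondecreasing in $\theta$.

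\paragraph{Step 3: Backward induction.}
Fix $\theta\in(0,1)$ and denote $\partial_\theta$ by a dot. We construct $\varphi_j\in\cK$ with $\int\varphi_jp_j=0$, starting from $\varphi_k=\mathbf 1_{B_r}-\int_{B_r}p_k$. Given $\varphi_{j+1}$, put $\psi_j=e^{h\Delta}\varphi_{j+1}/z_j$. Then $\psi_j\in\cK$ and $\int\psi_jF_j(p_j)=0$. Since $y^\alpha/F_j(y)$ increases with $y$, (K2) gives
\[
q_j:=\int\psi_jp_j^\alpha\ge0 .
\]
Put $\varphi_j=F_j'(p_j)\psi_j-\epsilon a_jq_j$. By (K1), $\varphi_j\in\cK$. The identity $yF_j'(y)=F_j(y)+\epsilon a_jy^\alpha$ gives $\int\varphi_jp_j=0$, which completes the construction.

Now differentiate the recursion for $p_{j+1}$. The term with $\dot z_j$ is a multiple of $p_{j+1}$, which is orthogonal to $\varphi_{j+1}$. Since also $\int\dot p_j=0$,
\[
\int\varphi_{j+1}\dot p_{j+1}=\int\psi_j\big(F_j'(p_j)\dot p_j+\dot a_jp_j^\alpha\big)=\int\varphi_j\dot p_j+\dot a_jq_j .
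\]
Summing over $j$,
\[
\frac{d}{d\theta}\int_{B_r}p_k=\int\varphi_0\,p_0\,\frac{g-f}{p_0}+\sum_{j<k}\dot a_jq_j .
\]
The sum is nonnegative because $A_1\ge A_0$. The integral is nonnegative by (K2), because $f\lhd g$ makes $(g-f)/p_0$ bounded and radially decreasing on $\{p_0>0\}$. \qed

\subsection{A priori estimates}

\begin{lemma}\label{lem:est}
Let $0<\kappa<1$.
\begin{enumerate}
\item Given $K,m>0$, there is $t_0>0$ such that every bounded nonnegative $v$ with $v_t\le\Delta v+Kv^\alpha$, $v=0$ on $\partial\Omega$ and $\|v(0)\|_1\le m$ satisfies $v(t)\le2e^{t\Delta}v(0)$ for $t\le t_0$.
\item For inputs $0\le A(t)\le A^*$ and $f,g\in\cP$, the shape equation has global solutions, and
\[
\|S_t^Af\|_\infty\le C\max(1,t^{-N/2}),\qquad \|S_t^Af-S_t^Ag\|_1\le C_t\|f-g\|_1 .
\]
The constants depend on $A^*$, but not on $A$, $f$ or $g$.
\end{enumerate}
\end{lemma}

\textit{Proof.} Let $\zeta'=Km^\epsilon(4\pi t)^{-\kappa}\zeta^\alpha$ and $\zeta(0)=1$. Then $\zeta(t)e^{t\Delta}v(0)$ is a supersolution, as in Weissler (1981). Since $\kappa<1$, we have $\zeta\le2$ for small $t$. This proves part 1.

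For part 2, let $v$ solve \eqref{eq:v}. Then $\int v(t)\ge\int f\,e^{t\Delta}1$. This equals $1$ if $L=\infty$. If $L<\infty$, it is at least the mean of $e^{t\Delta}1$, since both factors are radially decreasing. With part 1 we obtain $1/2\le\int v\le2$ and $v\le2(4\pi t)^{-N/2}$ on an interval $(0,t_0]$ that does not depend on $f$. There $\mathcal N$ is Lipschitz in $L^1$ with the integrable constant $Ct^{-\kappa}$, and Gronwall's inequality applies. Both estimates extend to all times by restarting from $S_t^Af\in\cP$. \qed

We also use the following consequence of Helly's selection theorem. A uniformly bounded family in $\cP$ converges in $L^1$ to an element of $\cP$ if it is $\prec$-increasing, or if it is $\prec$-decreasing with a lower bound in $\cP$.

\subsection{Proof of Lemma \ref{lem:branch}}

If $L=\infty$, then $W_b=b^{1/\epsilon}\sigma_0(\sqrt b\,x)$ and $A=b^{1-\kappa}\|\sigma_0\|_1^\epsilon$, which gives the first two claims.

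Let $L<\infty$. By (Q1) and the implicit function theorem, $W=W_b$ is $C^1$ in $b$ and $\cL\,\partial_bW=W$. Let $\chi$ solve $\cL\chi=1$ with Dirichlet conditions. Then
\[
\gamma:=\frac{d\log A}{db}=\epsilon\,\frac{\int\chi W}{\int W}.
\]
Put $V=W+\frac\epsilon2x\cdot\nabla W$. We have $\cL W=\epsilon W^\alpha$, $\cL V=\epsilon bW$, $\int V=(1-\kappa)\int W$ and $V(L)<0$. Green's identity gives
\begin{equation}\label{eq:green}
\epsilon\int\chi W^\alpha=\int W,\qquad (1-\kappa-b\gamma)\int W=|\partial\Omega|\,V(L)\chi'(L).
\end{equation}
If $\chi'(L)\ge0$, the second identity gives $b\gamma\ge1-\kappa$.

If $\chi'(L)<0$, we claim that $\chi>0$ in $\Omega$. The quadratic form of $\cL$ is positive at the restriction of $\chi$ to any component of $\{\chi>0\}$. Since $\cL$ has one positive eigenvalue, this set is connected. It contains all points near $\partial\Omega$, which proves the claim for $N=1$.

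For $N\ge2$ it remains to show that $\chi(0)>0$. Let $G$ be the radial solution of $\cL G=\delta_0$ with $G(L)=0$. It is negative near $0$. It has at most one zero in $(0,L)$, for otherwise it would be a sign-changing Dirichlet null function on an annulus, and $\cL$ would have two positive eigenvalues on $\Omega$. Since $\epsilon\int GW^\alpha=W(0)>0$, the function $G$ changes from negative to positive at some $r_1$. Hence
\[
\chi(0)=\int G\ge W(r_1)^{-\alpha}\int GW^\alpha>0 .
\]
This proves the claim, and the first identity in \eqref{eq:green} now gives $\gamma W(0)^\epsilon\ge1$.

In both cases $\gamma\ne0$. At $b=0$ only the second case is possible, so $\gamma>0$ for all $b$ by continuity. As $Ab'(A)=1/\gamma$, we obtain \eqref{eq:slope}.

Next we find the range of $A$. Testing \eqref{eq:W} with $\rho_0$ and using Jensen's inequality gives $b+E\ge(\int W\rho_0)^\epsilon$. Since $W$ and $\rho_0$ are radially decreasing, this is at least $A|\Omega|^{-\epsilon}$. So $A\to0$ as $b\to-E$. The density $\rho=W/\|W\|_1$ is stationary for the input $A$, and $b\le A\|\rho\|_\infty^\epsilon$. By Lemma \ref{lem:est}, $b$ is bounded when $A$ is. So $A\to\infty$ as $b\to\infty$.

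Finally, let $L\le\infty$ and let $f\in\cP$ be stationary for $A>0$. Then $A^{1/\epsilon}f$ is a positive solution of \eqref{eq:W} with $b=An(f)-J(f)$, which is positive if $L=\infty$. By (Q1) it equals $W_b$, and its mass forces $b=b(A)$. \qed

\subsection{Proof of Proposition \ref{prop:sandwich}}

\paragraph{Step 1: The upper bound.}
Let $\Ahi$ be any positive number, let $S_t=S_t^{\Ahi}$, and let $U_\delta$ be the uniform density on $B_\delta$. By Theorem \ref{thm:comp}, $S_tU_\delta$ is $\prec$-increasing as $\delta\downarrow0$. By Lemma \ref{lem:est}, for $t>0$ it converges in $L^1$ to some $\rho^*(t)\in\cP$, and $\rho^*(t+s)=S_t\rho^*(s)$.

For $f\in\cP$ put $f_\delta=f\mathbf 1_{B_\delta}/\int_{B_\delta}f$. Then $f\lhd f_\delta$ and $\|f_\delta-U_\delta\|_1\to0$. Theorem \ref{thm:comp} and Lemma \ref{lem:est} give
\begin{equation}\label{eq:top}
S_t^Af\prec\rho^*(t)\qquad\text{for all }f\in\cP\text{ and all inputs }0\le A\le\Ahi .
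\end{equation}
In particular $\rho_{\Ahi}\prec\rho^*(t+s)\prec\rho^*(t)$. So $\rho^*(t)$ converges in $L^1$ as $t\to\infty$. The limit is stationary, and hence equals $\rho_{\Ahi}$.

Let $\rho(t)\in\cP$ solve \eqref{eq:shape} for all $t\le0$ with $0\le A\le\Ahi$. Applying \eqref{eq:top} from time $-t$ and letting $t\to\infty$ gives $\rho(0)\prec\rho_{\Ahi}$. This proves the upper bound. Applied to stationary solutions, it also proves the last sentence of the proposition.

\paragraph{Step 2: A lower barrier.}
Let $u(t)\in\cC$, $t\le0$, be a solution with shape $\rho(t)$. We show that for some $A'\le\Alo$,
\begin{equation}\label{eq:bottom}
S_s^{\Alo}\rho_{A'}\prec\rho(0)\qquad\text{for all }s>0 .
\end{equation}

If $L<\infty$, take $A'=0$. Theorem \ref{thm:comp} gives $S_s^{\Alo}S_T^0\rho(-s-T)\prec\rho(0)$. As $T\to\infty$, $S_T^0f\to\rho_0$ in $L^1$ uniformly in $f\in\cP$, by the spectral gap and the bound $\int f\rho_0\ge1/|\Omega|$. This yields \eqref{eq:bottom}.

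If $L=\infty$, it suffices to prove that
\begin{equation}\label{eq:loggrad}
-u_r\ge c\min(r,1)\,u\qquad\text{for all }u\in\cC ,
\end{equation}
with $c>0$. Indeed $-\sigma_0'\le C\min(r,1)\sigma_0$. By scaling, $\rho_{A'}\lhd\rho(-s)$ for all $s$ once $A'$ is small, and Theorem \ref{thm:comp} gives \eqref{eq:bottom}.

To prove \eqref{eq:loggrad}, let $K_s$ be the heat kernel and $H=\Phi(M)u^\alpha$. Duhamel's formula gives
\begin{equation}\label{eq:duh}
u(\cdot,0)=\int_0^\infty e^{-s}K_s*H(\cdot,-s)\,ds .
\end{equation}
Fix $\eta\in(1/\alpha,1)$. Since $u\le M_{tot}/|B_r|$, we have $u_t\le\Delta u-\eta^2u$ outside a fixed ball. Comparison from arbitrarily early times gives $u\le Ce^{-\eta r}$ on $\cC$. Thus $H\le Ce^{-\alpha\eta r}$ with $\alpha\eta>1$. The Bessel kernel $\int_0^\infty e^{-s}K_s\,ds$ and the absolute value of its derivative are both asymptotic to a multiple of $r^{-(N-1)/2}e^{-r}$. So \eqref{eq:duh} gives
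\[
u\le C(1+r)^{-(N-1)/2}e^{-r}.
\]

For the derivative, write $H=\int\mathbf 1_{B_\varrho}\,(-dH(\varrho))$. By compactness of $\cC$, the positive measures $-dH$ give mass at least $c$ to one fixed interval $[r_1,r_2]\subset(0,\infty)$. The divergence theorem gives
\[
-\partial_r(K_s*\mathbf 1_{B_\varrho})=K_s(r)\,e^{-\varrho^2/4s}\varrho^{N-1}\int_{S^{N-1}}\omega_1\sinh\Big(\frac{r\varrho\,\omega_1}{2s}\Big)d\omega .
\]
This is nonnegative. For $s\ge1$ and $\varrho\in[r_1,r_2]$ it is at least $c\,\frac r{2s}K_s(r)=-cK_s'(r)$. Therefore
\[
-u_r\ge-c\int_1^\infty e^{-s}K_s'(r)\,ds\ge c'\min(r,1)(1+r)^{-(N-1)/2}e^{-r},
\]
because the omitted integral over $s<1$ has Gaussian decay in $r$. This proves \eqref{eq:loggrad}.

\paragraph{Step 3: The lower bound.}
Compare the constant input $\Alo$ with the input that equals $A'$ on $[0,s']$ and $\Alo$ afterwards. Theorem \ref{thm:comp} gives $S_s^{\Alo}\rho_{A'}\prec S_{s+s'}^{\Alo}\rho_{A'}$. So $S_s^{\Alo}\rho_{A'}$ converges in $L^1$ to a stationary shape, which is $\rho_{\Alo}$. Letting $s\to\infty$ in \eqref{eq:bottom} completes the proof. \qed

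\subsection{Proof of Lemma \ref{lem:gain}}

If $L=\infty$, then $J_A=0$ and $n_A/A=b(A)/A^2$ is proportional to $A^{(2\kappa-1)/(1-\kappa)}$. This is nonincreasing, which is \eqref{eq:gain}. From now on $L<\infty$. Recall that $\epsilon\le1/N$, and put $q=2/(\alpha+1)$.

\paragraph{Step 1: A lower bound for $n_A$.}
Put $n_*=|\Omega|^{-\epsilon}$ if $N=1$, and $n_*=2^\epsilon q\,|\Omega|^{-\epsilon}$ if $N\ge2$. We claim that
\begin{equation}\label{eq:nstar}
n_A\ge n_*,\qquad L^2J_A\le N(N+4)/2 .
\end{equation}
By Proposition \ref{prop:sandwich} and \eqref{eq:nJ}, $n_A\ge n(\rho_0)$ and $J_A\le J(\rho_0)=E$. The Rayleigh quotient of $L^2-r^2$ gives $L^2E\le N(N+4)/2$. For $N=1$, $n(\rho_0)\ge n_*$ is Jensen's inequality. For $N\ge2$, the product formula for Bessel functions shows that $\rho_0/(L^2-r^2)$ is radially decreasing, and so is $(L^2-r^2)/(L^N-r^N)$. Hence $g=2(1-r^N/L^N)/|\Omega|$ satisfies $g\lhd\rho_0$, and $n(\rho_0)\ge n(g)=n_*$.

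\paragraph{Step 2: A bound at the center.}
We claim that
\begin{equation}\label{eq:center}
W_b(0)^\epsilon>2b\quad\Longrightarrow\quad\rho_A(0)^\epsilon\le2n_* .
\end{equation}
Let $w(x)=W_b(x\,W_b(0)^{-\epsilon/2})/W_b(0)$. On the ball of radius $\ell=L\,W_b(0)^{\epsilon/2}$ it satisfies
\[
\Delta w+w^\alpha-\nu w=0,\qquad w(0)=1,\qquad w(\ell)=0,\qquad \nu=b/W_b(0)^\epsilon<1/2 .
\]
Let $m$ be the mean of $w$ on this ball. Then $\rho_A(0)=1/(m|\Omega|)$.

If $N=1$, then $w'^2=P(w)$ with $P(y)=2\int_y^1(t^\alpha-\nu t)\,dt$. For $y\le1/2$,
\[
P(y)-P(1-y)\ge2\int_y^{1-y}t\big(t-\tfrac12\big)\,dt\ge0 .
\]
So $m=\int_0^1yP^{-1/2}dy\big/\int_0^1P^{-1/2}dy\ge1/2$, and \eqref{eq:center} follows because $\epsilon\le1$.

If $N\ge2$, we must show that
\[
T:=2(2q)^{1/\epsilon}m\ge1 .
\]
Put $k=-w'/(rw)$. Then $rk'+Nk=r^2k^2+w^\epsilon-\nu$, and differentiation gives
\[
(r^{N+1}w^2k')'=r^{N+1}w^2k\,(2k-\epsilon w^\epsilon).
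\]
Since $2k(0)=2(1-\nu)/N>\epsilon$ and $w\le1$, the function $k$ is increasing. Hence $-\log w=\int_0^rtk(t)\,dt\le r^2k/2$. For $I(s)=\int w^s$ this gives
\[
-I'(s)\le-\frac1{2s}\int x\cdot\nabla w^s=\frac{N}{2s}I(s),
\]
so $s^{N/2}I(s)$ is nondecreasing. Put $x_1=I(\alpha)/I(1)$, $x_2=I(\alpha+1)/I(2)$ and $x_3=I(2)/I(1)$. It follows that
\begin{equation}\label{eq:moments}
x_1\ge\alpha^{-N/2}>\tfrac12,\qquad x_2\ge q^{N/2}\ge e^{-1/4}>\tfrac79,\qquad x_3\ge2^{-N/2}.
\end{equation}
H\"older's inequality gives $x_1\le x_2$ and $x_3\ge x_1^{1/\epsilon}$, and clearly $x_2\le1$.

Put $\vartheta=1-\kappa/(\alpha+1)$. The integral of the equation and the Pohozaev identity read
\[
\frac N\ell|w'(\ell)|=(x_1-\nu)m,\qquad \frac N2w'(\ell)^2=(\vartheta x_2-\nu)x_3m .
\]
We eliminate $w'(\ell)$ and use $\ell^2(x_1-\nu)=L^2J_A$ together with \eqref{eq:nstar}:
\[
m=\frac{2N}{\ell^2(x_1-\nu)}\,Q\,x_3\ge\frac{4\,Q\,x_3}{N+4},\qquad Q=\frac{\vartheta x_2-\nu}{x_1-\nu}.
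\]
Note that $q^{1/\epsilon}\ge e^{-1/2}>3/5$. If $Q\ge1$, then $T\ge4\cdot2^{N/2}/(N+4)\ge1$. If $Q<1$, replacing $\nu$ by $1/2$ decreases $Q$. With $\tau=2x_1\in(1,2]$ we then have
\begin{equation}\label{eq:T}
T\ge\frac8{N+4}\,(q\tau)^{1/\epsilon}\,\frac{2\vartheta x_2-1}{\tau-1}.
\end{equation}

For $N\ge3$ we use $\tau^{1/\epsilon}/(\tau-1)\ge N^N/(N-1)^{N-1}\ge9N/4$. Since $\vartheta\ge(3N+2)/(4N+2)$, \eqref{eq:moments} gives $2\vartheta x_2-1\ge(3N+5)/(18N+9)$. Thus
\[
T\ge\frac{6N(3N+5)}{5(N+4)(2N+1)}>1 ,
\]
because $8N^2-15N-20>0$.

For $N=2$ we have $\vartheta=q\ge4/5$ and $\tau\ge4/3$. So $q\tau>1$ and $(q\tau)^{1/\epsilon}\ge\frac{16}{25}\tau^2$. Put $y=2x_2\in[8/5,2]$. Since $\tau\le y$ and $\tau^2/(\tau-1)$ decreases on $(1,2]$, \eqref{eq:T} gives
\[
T\ge\frac{64}{75}\,y^2\,\frac{4y/5-1}{y-1}\ge\frac{64}{75}\cdot\frac{448}{375}>1 ,
\]
where we used that the middle expression increases with $y$. This proves \eqref{eq:center}.

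\paragraph{Step 3: Integration.}
By \eqref{eq:slope} and $\kappa\le1/2$, we have $Ab'\le\max\{2b,W_b(0)^\epsilon\}$. Since $W_b(0)^\epsilon=A\rho_A(0)^\epsilon$, \eqref{eq:center} yields
\begin{equation}\label{eq:bprime}
b'(A)\le2\max\{b(A)/A,\ n_*\}.
\end{equation}
Write $n_i=n_{A_i}$, so that $n_*\le n_1\le n_2$. Put $\beta(s)=b(sA_1)/(A_1n_1)$ and $s_2=A_2/A_1$. Since $b(A)=An_A-J_A$, inequality \eqref{eq:gain} is equivalent to
\begin{equation}\label{eq:beta}
\beta(s_2)-\beta(1)\le(s_2-1)(1+n_2/n_1).
\end{equation}
Because $J_A\ge0$, we have $\beta(1)\le1$ and $\beta(s_2)/s_2\le n_2/n_1$. Put $s_*=2-\beta(1)\ge1$. By \eqref{eq:bprime}, $\beta'\le2\max\{\beta/s,1\}$, and comparison with the corresponding differential equation gives
\[
\beta(s)\le\beta(1)+2(s-1)\ \text{ on }[1,s_*],\qquad \beta(s)\le s^2/s_*\ \text{ on }[s_*,\infty).
\]
If $s_2\le s_*$, then \eqref{eq:beta} follows from $n_2\ge n_1$. If $s_2>s_*$, then
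\[
\beta(s_2)/s_2\le s_2/s_*\le s_2+1-s_*=s_2-1+\beta(1).
\]
This rearranges to $\beta(s_2)-\beta(1)\le(s_2-1)(1+\beta(s_2)/s_2)$, which implies \eqref{eq:beta}. \qed

\subsection{Proof of Proposition \ref{prop:rigid}}

Let $\rho$ and $\tilde\rho$ be the shapes of the two given states. By \eqref{eq:mass}, Proposition \ref{prop:sandwich} and \eqref{eq:nJ},
\begin{equation}\label{eq:chain}
\Ahi\,n_{\Alo}-J_{\Alo}\le\Ahi\,n(\rho)-J(\rho)\le1\le\Alo\,n(\tilde\rho)-J(\tilde\rho)\le\Alo\,n_{\Ahi}-J_{\Ahi}.
\end{equation}
Suppose that $\Alo<\Ahi$. By Lemma \ref{lem:gain}, equality holds throughout, so $\rho=\rho_{\Alo}$ by \eqref{eq:nJ}. At this state, \eqref{eq:shape} reads
\[
\rho_t=(\Ahi-\Alo)\big(\rho^{\epsilon}-n(\rho)\big)\rho .
\]
The right side is positive on a small ball $B_r$. Along the backward solution in $\cC$, we therefore have $\int_{B_r}\rho(t)<\int_{B_r}\rho_{\Alo}$ for small $t<0$. This contradicts Proposition \ref{prop:sandwich}.

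Hence $\Alo=\Ahi=A$, and every element of $\cC$ has shape $\rho_A$. By \eqref{eq:chain}, $b(A)=1$, so $A=\|\sigma_0\|_1^\epsilon$. Every element is thus of the form $\lambda\sigma_0$, and \eqref{eq:A} says that $\lambda\in\cZ$. \qed

\subsection{Proof of Theorem \ref{thm:main} and Corollary \ref{cor}}

\paragraph{Step 1: Compactness.}
Equation \eqref{eq:u} is locally well posed in $X$ and preserves nonnegativity. By (H), $\dot M\le-M$ whenever $M\ge M_{tot}$, so $M$ and $\Phi(M)$ are bounded. Part 1 of Lemma \ref{lem:est}, applied from each starting time, shows that $u$ is global and bounded.

Let $L=\infty$. If $u_0$ is supported in $B_a$ and $|y|\le|x|-2a$, then the support lies on the same side as $y$ of the hyperplane that bisects $x$ and $y$. Regard $\Phi(M(t))$ as a given coefficient. Comparison of $u$ with its reflection gives $u(x,t)\le u(y,t)$, and hence $u(x,t)\le M(t)/|B_{|x|-2a}|$ for $|x|>2a$. For radially decreasing data the same holds with $a=0$. In both cases $u$ decays uniformly in $t$, and $u_t\le\Delta u-u/2$ outside a fixed ball. Therefore
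\begin{equation}\label{eq:tail}
u(t)\le e^{-t/2}e^{t\Delta}u_0+Ce^{-|x|/2},
\end{equation}
where $C$ depends on $u$ only through $a$ and $\sup_t\|u(t)\|_X$.

For any $L$, parabolic estimates now show that $\{u(t):t\ge1\}$ is precompact in $X\cap C^1(\overline\Omega)$. The set $\omega$ of limit profiles is compact, connected, and invariant in both directions of time. By \eqref{eq:mass}, $\dot M$ is a continuous function of the state in this topology. In particular $\Phi(M(t))$ is Lipschitz for $t\ge1$.

\paragraph{Step 2: The limit set.}
Small solutions satisfy $u_t\le\Delta u-u/2$, so $0\in\omega$ implies $u(t)\to0$. Assume that $0\notin\omega$. The elements of $\omega$ are then positive by the strong maximum principle. By (Q2), after a translation if $L=\infty$, they are radially decreasing.

Their masses fill an interval $[M_-,M_+]$ with $M_->0$. By invariance, $\dot M=0$ at any element of mass $M_\pm$. In particular $M_+<M_{tot}$, and $\omega$ is admissible. If $M_-<M_0<M_+$, then $M(t)$ crosses $M_0$ upwards and downwards at arbitrarily late times. Passing to limits, we find for every $M_0\in[M_-,M_+]$ two elements of $\omega$ of mass $M_0$, one with $\dot M\le0$ and one with $\dot M\ge0$. Since $A$ is a function of the mass, Proposition \ref{prop:rigid} applies, and $\omega\subset\{\lambda\sigma_0:\lambda\in\cZ\}$. If $\cZ$ contains no interval, the connected set $\omega$ is a single point. This proves the theorem.

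\paragraph{Step 3: Linear depletion.}
For the law \eqref{eq:linear}, $\lambda\in\cZ$ means $\lambda^\epsilon(1-\lambda\|\sigma_0\|_1/M_{tot})=k_{nf}/k_{pf}$. The left side increases from $0$ until $\lambda\|\sigma_0\|_1=\epsilon M_{tot}/\alpha$ and then decreases to $-\infty$. Its maximum is $k_{nf}/k_{pf}-\Lambda$. This gives the corollary and the criterion \eqref{eq:constraint}. \qed

\subsection{Proof of Proposition \ref{prop:select}}

Put $M_c=\epsilon M_{tot}/\alpha$ and $u_\pm=\lambda_\pm\sigma_0$. The input $A=\Phi(M)M^\epsilon$ increases on $(0,M_c)$ and decreases on $(M_c,M_{tot})$, and $\|u_-\|_1<M_c<\|u_+\|_1$.

For part 1, suppose that $u_+$ is not stable. Then for some small $\delta>0$ there are radially decreasing solutions $u_k$ with $u_k(0)\to u_+$, and first times $t_k$ at which $\|u_k(t_k)-u_+\|_X=\delta$. We take $\delta$ so small that all states within $\delta$ of $u_+$ have mass in $(M_c,M_{tot})$. By continuous dependence, $t_k\to\infty$. By parabolic estimates and \eqref{eq:tail}, a subsequence of $u_k(t_k+\cdot)$ converges to a solution on $(-\infty,0]$. The closure $\cC$ of its range is admissible and contains a state at distance $\delta$ from $u_+$.

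At a state of least mass in $\cC$ we have $A=\Ahi$, and $\dot M\le0$ because its past lies in $\cC$. In the same way, $A=\Alo$ and $\dot M\ge0$ at a state of greatest mass. Proposition \ref{prop:rigid} gives $\cC=\{u_+\}$, a contradiction. So $u_+$ is stable, and Theorem \ref{thm:main} shows that it attracts nearby radially decreasing data.

For part 2, put $A_*=\|\sigma_0\|_1^\epsilon$. The initial shape is $\rho_{A_*}$, and $A(0)<A_*$. As long as $A\le A_*$, Theorem \ref{thm:comp} gives $\rho(t)\prec\rho_{A_*}$, and hence $\dot M/M\le b(A_*)-1=0$. Since $M(0)<M_c$, it follows that $M(t)\le M(0)$ and $A(t)\le A(0)$ for all $t$. No cap has mass below $\|u_-\|_1$, so Theorem \ref{thm:main} gives $u(t)\to0$. \qed

\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em \itemindent=-1.5em \itemsep=1pt}
\item Altschuler, S. J., Angenent, S. B., Wang, Y. and Wu, L. F. (2008). On the spontaneous emergence of cell polarity. \emph{Nature} \textbf{454}, 886--889.
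\item Angeli, D. and Sontag, E. D. (2003). Monotone control systems. \emph{IEEE Trans. Automat. Control} \textbf{48}, 1684--1698.
\item Bian, S. and Chen, L. (2016). A nonlocal reaction diffusion equation and its relation with Fujita exponent. \emph{J. Math. Anal. Appl.} \textbf{444}; arXiv:1510.07832.
\item Bian, S., Chen, L. and Latos, E. A. (2017). Global existence and asymptotic behavior of solutions to a nonlocal Fisher-KPP type problem. \emph{Nonlinear Anal.} \textbf{149}; arXiv:1508.00063.
\item Chi, Z., Kong, F. and Wei, J. (2026). A complete classification of the one-dimensional nonlocal eigenvalue problem. arXiv:2611.23734.
\item Hwang, J.-U., Gu, Y., Lee, Y.-J. and Yang, Z. (2005). Oscillatory ROP GTPase activation leads the oscillatory polarized growth of pollen tubes. \emph{Mol. Biol. Cell} \textbf{16}, 5385--5399.
\item Kaluza, T. (1928). \"Uber die Koeffizienten reziproker Potenzreihen. \emph{Math. Z.} \textbf{28}, 161--170.
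\item Karlin, S. (1968). \emph{Total Positivity}. Stanford University Press.
\item Kavallaris, N. I. and Suzuki, T. (2017). On the dynamics of a non-local parabolic equation arising from the Gierer--Meinhardt system. \emph{Nonlinearity} \textbf{30}; arXiv:1605.04083.
\item Kwong, M. K. (1989). Uniqueness of positive solutions of $\Delta u-u+u^p=0$ in $\RR^n$. \emph{Arch. Rational Mech. Anal.} \textbf{105}, 243--266.
\item Matano, H. (1982). Nonincrease of the lap-number of a solution for a one-dimensional semilinear parabolic equation. \emph{J. Fac. Sci. Univ. Tokyo Sect. IA Math.} \textbf{29}, 401--441.
\item Noris, B., Tavares, H. and Verzini, G. (2014). Existence and orbital stability of the ground states with prescribed mass for the $L^2$-critical and supercritical NLS on bounded domains. \emph{Anal. PDE} \textbf{7}; arXiv:1307.3981.
\item Pol\'a\v{c}ik, P. (2005). Symmetry properties of positive solutions of parabolic equations on $\RR^N$: I. Asymptotic symmetry for the Cauchy problem. \emph{Comm. Partial Differential Equations} \textbf{30}, 1567--1593.
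\item Pol\'a\v{c}ik, P. (2007). Estimates of solutions and asymptotic symmetry for parabolic equations on bounded domains. \emph{Arch. Rational Mech. Anal.} \textbf{183}, 59--91.
\item Talenti, G. (1976). Elliptic equations and rearrangements. \emph{Ann. Scuola Norm. Sup. Pisa} \textbf{3}, 697--718.
\item Tian, C., Shi, Q., Cui, X., Guo, J., Yang, Z. and Shi, J. (2019). Spatiotemporal dynamics of a reaction-diffusion model of pollen tube tip growth. \emph{J. Math. Biol.} \textbf{79}, 1319--1355.
\item V\'azquez, J. L. (2005). Symmetrization and mass comparison for degenerate nonlinear parabolic and related elliptic equations. \emph{Adv. Nonlinear Stud.} \textbf{5}, 87--131.
\item Wei, J. (1999). On single interior spike solutions of the Gierer--Meinhardt system: uniqueness and spectrum estimates. \emph{European J. Appl. Math.} \textbf{10}, 353--378.
\item Weissler, F. B. (1981). Existence and non-existence of global solutions for a semilinear heat equation. \emph{Israel J. Math.} \textbf{38}, 29--40.
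\item Xiao, Z., Brunel, N., Yang, Z. and Cui, X. (2016). Constrained nonlinear and mixed effects differential equation models for dynamic cell polarity signaling. arXiv:1605.00185.
\end{list}}

\end{document}
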